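# On (Robust) Wasserstein Barycenter in Fixed Dimension: The Exponent $d$ Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein barycenter of $m$ measures with $n$ locations each in $\mathbb R^d$ can be computed in $(mn)^{d+O(1)}$ time. It can be approximated within additive error $\epsilon$ on a grid of $O(\epsilon^{-d/2})$ points. We prove that both exponents are optimal up to additive constants under the Strong Exponential Time Hypothesis. For every $d\ge2$ and $\delta>0$, no exact algorithm runs in $O(n^{d-\delta})$ time, even for a constant number of measures. For $d\ge3$, no approximation algorithm runs in $O(\epsilon^{-(d-1)/2+\delta})$ time, even if $n=O(\epsilon^{-1/2})$. We also show, unconditionally, that the barycenter of three planar measures is as hard as general linear programming, with either fixed or free support. All three results hold for the classical barycenter and for the robust Wasserstein barycenter (RWB) with any fixed mass of outliers.

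## 1 Introduction

The *Wasserstein barycenter* [2] of probability measures $\mu^1,\ldots,\mu^m$ minimizes the average squared Wasserstein distance to them. It is a standard way to average images, shapes and point clouds. To handle noise, Wang, Huang, Yang and Zhang [18] let each input discard a mass $\zeta$ of outliers. They study *fixed-RWB*, where the locations of the barycenter are given, and *free-RWB*, where they are optimized. They solve the former as a linear program (LP), obtain a constant-factor approximation for the latter, and ask how to compute a $(1+\epsilon)$-approximate solution.

The data in such applications often have small dimension $d$. Even then, provably accurate free-support algorithms are slow. The exact algorithm of Altschuler and Boix-Adserà [3] takes $(mn)^d$ time, up to a polynomial factor [4, §1.3.1]. Discretizing the space requires $\epsilon^{-d/2}$ grid points.

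Existing hardness results do not explain these costs. The NP-hardness proof in [4] uses a dimension that grows with the input. It is therefore consistent with a near-linear exact algorithm in every fixed dimension.

**Contributions:** We determine both exponents up to additive constants that do not depend on $d$. The results below hold for every fixed rational $\zeta\in[0,1)$, including $\zeta=0$.

- Under the Strong Exponential Time Hypothesis (SETH), free-RWB cannot be solved in $O(n^{d-\delta})$ time for any $d\ge 2$ and $\delta>0$ (Theorem 4.2). Thus it needs essentially quadratic time in the plane and cubic time in $\mathbb R^3$. A constant number of measures suffices.
- Under SETH, additive or relative error $\epsilon$ cannot be reached in $O(\epsilon^{-(d-1)/2+\delta})$ time for $d\ge3$, even on inputs with $O(\epsilon^{-1/2})$ locations (Theorem 4.4). Hence no adaptive choice of support improves the coefficient $1/2$ of $d$ achieved by the uniform grid.
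- General linear programming reduces in near-linear time to fixed-RWB, and to free-RWB, with $m=3$ and $d=2$ (Theorem 5.2). For comparison, the classical barycenter is a transportation problem when $m=2$ and is found by sorting when $d=1$.

The main obstacle is that a barycenter must transport all of the input mass, so the marginals of a hard instance seem to depend on its hidden solution. We add a single measure that absorbs any unused mass at a known cost, without increasing the dimension (Theorem 3.4). For the accuracy bound, we also spread the hidden solution so that its projections are almost independent of it (Lemma 4.3).

### 1.1 Other Related Works

**Complexity of barycenters:** Another exact algorithm for fixed dimension appears in [19]. The reduction in [4] passes through the problem of finding the cheapest tuple of locations, as ours does. It uses an oracle reduction that loses polynomial factors in time and accuracy, which we must avoid. With a prescribed small support size, the problem is NP-hard for three planar measures [6] and hard to approximate in high dimension [13]. Our results do not rely on a sparsity constraint. Lin et al. [14] showed that the standard fixed-support LP is not a minimum-cost flow problem when $m,n\ge3$.

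**Techniques:** The connection between barycenters and prescribed projections appears in [1, 8]. Splitting Boolean variables into blocks is standard in SETH reductions [15]. Encoding assignments by residues goes back to Stockmeyer and Meyer [17]. The moment identity in Lemma 4.3 is a discrete form of polynomial reproduction by B-splines [16].

**Universal linear programs:** Two-commodity flow [9, 12] and three-way transportation [7] can express all LPs. Reconstructing a lattice set from three projections is NP-complete [10]. Section 5 gives a fractional analogue of the latter with near-linear size.

## 2 Preliminaries

**Notations:** Write $[n]=\{1,\ldots,n\}$. The Euclidean norm is $\|\cdot\|$, and $e_1,\ldots,e_d$ is the standard basis. An input is a family $\mathcal Q=\{\mu^l\}$ of $m$ equally weighted probability measures, each with at most $n$ locations in $[-1,1]^d$. All input numbers are rational. We use the squared Euclidean cost:
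$$W_2^2(\mu,\nu)=\min\{\mathbb E\|X-Z\|^2: X\sim\mu,\ Z\sim\nu\}.$$

**Definition 2.1 (RWB [18]).** For $\zeta\in[0,1)$, let
$$\mathcal{WB}_\zeta(\mathcal Q,\nu)=\frac1m\sum_l\min\Big\{W_2^2(\mu,\nu):\ \mu\text{ is a probability measure},\ \mu\le\frac{\mu^l}{1-\zeta}\Big\}.$$
Free-RWB minimizes this over all probability measures $\nu$. Fixed-RWB minimizes it over those supported on a given finite set $Y$. We write $WB=\mathcal{WB}_0$ and denote the optimal value by $\mathrm{OPT}$.

An algorithm *achieves additive error* $\epsilon$ if it returns a number within $\epsilon$ of $\mathrm{OPT}$, or lists a measure of cost at most $\mathrm{OPT}+\epsilon$. The lower bounds of Section 4 cover both kinds of output.

For a tuple $X=(X_l)$ of $m$ points with mean $\bar X$, put $\operatorname{var}(X)=\frac1m\sum_l\|X_l\|^2-\|\bar X\|^2$. Gluing couplings gives the standard multimarginal formula [2, 5]
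$$WB(\mathcal Q,\nu)=\min\ \mathbb E\big[\operatorname{var}(X)+\|Z-\bar X\|^2\big],\tag{1}$$
where the minimum is over joint laws with $X_l\sim\mu^l$ and $Z\sim\nu$. In particular, the free-support optimum is the minimum of $\mathbb E\operatorname{var}(X)$ over couplings of the inputs.

**Definition 2.2 (SETH and ETH [11]).** SETH asserts that for each $\eta>0$ there is a $k$ such that $k$-SAT on $V$ variables has no $O(2^{(1-\eta)V})$-time algorithm. The Exponential Time Hypothesis (ETH) asserts that for some $\eta>0$, 3-SAT has no $O(2^{\eta V})$-time algorithm.

Our reductions are deterministic. The randomized versions of these hypotheses therefore exclude randomized algorithms.

**Remark 2.3.** (i) In [18], the barycenter has $n$ locations. Some optimal barycenter has at most $mn$ locations [5], so splitting each input location into $m$ copies removes this restriction. Since $m$ is constant in our reductions, they apply under either convention.

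(ii) By (1), restricting $\nu$ to a grid $Y$ of spacing at most $\sqrt{\epsilon/d}$ costs at most $\epsilon$, and $|Y|=O_d(\epsilon^{-d/2})$ suffices. The resulting multimarginal LP has $O(mn)$ dual variables, and scanning $Y$ separates its dual in $O(mn|Y|)$ operations. The ellipsoid method thus takes $\epsilon^{-d/2}$ time, up to a factor polynomial in the input length and $\log(1/\epsilon)$. This is the upper bound against which we compare Theorem 4.4.

**Organization:** Section 3 reduces an integer feasibility problem to RWB. Section 4 encodes satisfiability in that problem and proves the lower bounds. Section 5 treats linear programming. The Appendix contains the remaining proofs of lemmas.

## 3 Model Reduction

### 3.1 Removing the Outliers

The first lemma lets us work with $\zeta=0$ from now on.

**Lemma 3.1.** *Let $m\ge2$, and let $\widetilde{\mathcal Q}$ consist of the measures $(1-\zeta)\mu^l+\zeta\delta_{4dml\,e_1}$ for $l\in[m]$. For any $\nu$, obtain $\nu'$ by clipping all coordinates to $[-1,1]$. Then*
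$$WB(\mathcal Q,\nu')\le\mathcal{WB}_\zeta(\widetilde{\mathcal Q},\nu)\le WB(\mathcal Q,\nu).$$

Thus the two problems have the same optimum, and approximate solutions transfer. This also holds for a fixed support $Y\subseteq[-1,1]^d$. When $m$ is constant, rescaling $\widetilde{\mathcal Q}$ into the cube changes errors by a constant factor.

### 3.2 Projection Systems

Fix $d\ge2$, and let $F=\{(g,1):g\in\{-2,\ldots,2\}^{d-1}\}$.

**Definition 3.2.** A *projection system* with positive integer bounds $U,T$ consists of

- pairwise non-parallel vectors $u_1,\ldots,u_q\in\mathbb Z^d$ of norm at most $U$, including all of $F$;
- nonempty sets $S_1,\ldots,S_q\subseteq\mathbb Z\cap[-T,T]$.

A *solution* is a point $y\in\mathbb Z^d$ with $\langle u_l,y\rangle\in S_l$ for every $l$.

In this section, hidden constants depend only on $d$ and $q$.

**Lemma 3.3.** *One can compute rationals $w_l=\Omega(U^{-2})$ and $\gamma=\Omega(U^{-4})$ of $O(\log U)$ bits, with $\gamma<1/4$ and $\sum_lw_lu_lu_l^{\top}=I$, such that the following holds. For $\mathbf s\in\prod_lS_l$, set*
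$$x(\mathbf s)=\sum_lw_ls_lu_l,\qquad \rho(\mathbf s)=\sum_lw_ls_l^2-\|x(\mathbf s)\|^2.$$
*If $\mathbf s=(\langle u_l,y\rangle)_l$ for a solution $y$, then $x(\mathbf s)=y$ and $\rho(\mathbf s)=0$. Otherwise $\rho(\mathbf s)\ge\gamma$.*

### 3.3 From Projection Systems to Barycenters

Let $\sigma_l$ be a probability distribution on $S_l$ for each $l$, and let $\kappa>0$. Call a random solution $y$ *$\kappa$-balanced* if
$$\big|\Pr[\langle u_l,y\rangle\le s]-\sigma_l((-\infty,s])\big|\le\kappa\qquad\text{for all }l\in[q],\ s\in S_l.$$
Every solution is $1$-balanced. We assume that $\kappa$ and the masses of the $\sigma_l$ are $O(\log TU)$-bit rationals with a common denominator.

**Theorem 3.4.** *In $T\operatorname{polylog}(TU)$ time one can construct a family $\mathcal Q$ of $m=q+1$ measures, with $O(T)$ locations each and $O(\log TU)$-bit entries, together with rationals $\Lambda$ and*
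$$\epsilon_0=\Omega\Big(\frac1{(1+\kappa T)\,T^2U^{10}}\Big),$$
*such that:*

1. *If there is no solution, then $\mathrm{OPT}\ge\Lambda+3\epsilon_0$.*
2. *If there is a $\kappa$-balanced random solution, then $\mathrm{OPT}=\Lambda$.*
3. *If $WB(\mathcal Q,\nu)\le\Lambda+\epsilon_0$, then some location of $\nu$, multiplied by a known scalar and rounded to $\mathbb Z^d$, is a solution.*

*Proof.* We construct the measures first and rescale them at the end. For $l\in[q]$, the measure $\mu^l$ lives on the points $w_lsu_l$ with $s\in S_l$. A further measure $\mu^0$ lives on the origin and on points that we call *absorbers*.

Since $w_lu_lu_l^\top\preceq I$ and $\|u_l\|\ge1$, we have $w_l\|u_l\|\le w_l\|u_l\|^2\le1$. Define
$$h(a,\mathbf s)=\|a+x(\mathbf s)\|^2-\sum_lw_ls_l^2.$$

**Construct the absorbers:** Fix $l$. Choose $g\in[q]^d$ outside the $q-1$ hyperplanes with normals $\|u_l\|^2u_j-\langle u_l,u_j\rangle u_l$, $j\neq l$. Such a $g$ exists because these normals are nonzero and each hyperplane contains at most $q^{d-1}$ grid points. The integer vector $v_l=\|u_l\|^2g-\langle u_l,g\rangle u_l$ then satisfies
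$$\langle v_l,u_l\rangle=0,\qquad |\langle v_l,u_j\rangle|\ge1\quad(j\ne l),\qquad\|v_l\|=O(U^2).$$

For $j\ne l$, let $\hat s_j=\max S_j$ if $\langle v_l,u_j\rangle>0$, and $\hat s_j=\min S_j$ otherwise. Let $\mathbf s^{l,s}$ be the tuple with entry $s$ in position $l$ and entries $\hat s_j$ elsewhere. Put $o_l=\sum_{j\ne l}w_j\hat s_ju_j$ and $R=(2q+3)TU$. For each pair $s<s'$ of consecutive elements of $S_l$, create the absorber
$$a=Rv_l-o_l+tu_l,\qquad t=\frac{1-w_l\|u_l\|^2}{\|u_l\|^2}\cdot\frac{s+s'}2 .$$
Here $\|o_l\|\le qT$ and $\|tu_l\|\le T$. Hence $a\neq0$ and $\|a\|=O(TU^3)$.

We claim that *both $\mathbf s^{l,s}$ and $\mathbf s^{l,s'}$ maximize $h(a,\cdot)$ over $\prod_jS_j$*. On $[-T,T]^q$ we have $\|x(\mathbf s)\|\le qT$, and for $j\ne l$,
$$\frac1{2w_j}\frac{\partial h}{\partial s_j}=R\langle v_l,u_j\rangle+\langle tu_l-o_l+x(\mathbf s),u_j\rangle-s_j.$$
The last two terms total at most $(2q+2)TU<R$ in absolute value. So the derivative has the sign of $\langle v_l,u_j\rangle$, and every maximizer has the form $\mathbf s^{l,\tau}$ with $\tau\in S_l$. For these tuples, $a+x(\mathbf s^{l,\tau})=Rv_l+(t+w_l\tau)u_l$. Expanding gives
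$$h(a,\mathbf s^{l,\tau})=\text{const}-w_l(1-w_l\|u_l\|^2)(\tau-s)(\tau-s').$$
No element of $S_l$ lies strictly between $s$ and $s'$, so the claim follows.

**Assign the masses:** Define a finite measure on pairs $(a,\mathbf s)$ as follows.

- Put mass $1$ on $a=0$, with $\mathbf s$ distributed as $\sigma_1\otimes\cdots\otimes\sigma_q$.
- For each absorber $a$, put mass $\kappa$ on each of $(a,\mathbf s^{l,s})$ and $(a,\mathbf s^{l,s'})$.

The total mass is $M=O(1+\kappa T)$. After dividing by $M$, let $\mu^0$ be the law of $X_0=a$ and let $\mu^l$ be the law of $X_l=w_ls_lu_l$. Only these marginals are computed.

Set $\psi(0)=0$, and $\psi(a)=\max_{\mathbf s}h(a,\mathbf s)$ for each absorber. The *slack* $\psi(a)-h(a,\mathbf s)$ is always nonnegative, and it equals $\rho(\mathbf s)$ when $a=0$. Since $m\bar X=a+x(\mathbf s)$, every coupling of $\mu^0,\ldots,\mu^q$ satisfies
$$\mathbb E\operatorname{var}(X)=\Lambda+\frac1{m^2}\mathbb E[\psi(a)-h(a,\mathbf s)],\tag{2}$$
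where
$$\Lambda=\frac1m\sum_{l=0}^q\mathbb E\|X_l\|^2-\frac1{m^2}\Big(\mathbb E\psi(a)+\sum_{l=1}^qw_l\,\mathbb Es_l^2\Big).$$
The number $\Lambda$ depends only on the marginals. By the claim, it can be computed within the stated time. Put $\epsilon_0=\gamma/(3Mm^2)$.

**Verify the three properties:** The event $a=0$ has probability $1/M$. If there is no solution, the slack on this event is at least $\gamma$, and (2) gives property 1.

For property 2, let $y$ be $\kappa$-balanced and set
$$\Delta_l(s)=\Pr[\langle u_l,y\rangle\le s]-\sigma_l((-\infty,s]).$$
We modify the measure on pairs. At $a=0$, use the law of $(\langle u_l,y\rangle)_l$. At the absorber for $s<s'$ in $S_l$, give mass $\kappa-\Delta_l(s)$ to $\mathbf s^{l,s}$ and mass $\kappa+\Delta_l(s)$ to $\mathbf s^{l,s'}$. Both masses are nonnegative.

The change at such an absorber affects only the $l$-th marginal. For $s\in S_l$, the mass of $\{s_l\le s\}$ changes by $\Delta_l(s)$ at the origin and by $-\Delta_l(s)$ at the absorbers; for $s=\max S_l$ both changes are zero. Thus all marginals are preserved. Every pair used has zero slack, so $\mathrm{OPT}=\Lambda$.

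For property 3, equations (1) and (2) give a joint law with $Z\sim\nu$ and
$$\mathbb E\big[\psi(a)-h(a,\mathbf s)+\|mZ-a-x(\mathbf s)\|^2\big]\le\frac{\gamma}{3M}.$$
Conditioning on $a=0$, we find an outcome with $\rho(\mathbf s)+\|mZ-x(\mathbf s)\|^2\le\gamma/3$. By Lemma 3.3, $x(\mathbf s)$ is a solution. It lies at distance less than $1/2$ from $mZ$.

Finally, divide all locations by an integer of order $TU^3$ to place them in the cube. Divide $\Lambda$ and $\epsilon_0$ by its square. ∎

## 4 Lower Bounds for Free-support Robust Wasserstein Barycenter

Section 4.1 turns a formula into a projection system. Section 4.2 derives the lower bounds from Theorem 3.4.

### 4.1 Constructing the Projection System

Consider a $k$-CNF formula on $V$ variables. Fix an integer $K\ge k$ and a number $d'\in\{d-1,d\}$ of coordinates that will carry the assignment. Hidden constants now depend on $d,k,K$.

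**Encode the assignment:** Split the variables into blocks indexed by $(i,j)\in[d']\times[K]$, each of size at most $\beta=\lceil V/(d'K)\rceil$. Put
$$B=2^\beta=\Theta\big(2^{V/(d'K)}\big).$$
For large $V$, choose distinct primes $p_{ij}\in[B,2B]$, and let $P_i=\prod_jp_{ij}=\Theta(B^K)$.

A point $y\in\mathbb Z^d$ *encodes* the assignment in which block $(i,j)$ is read from the low-order bits of $y_i\bmod p_{ij}$. This assignment depends only on the residues $y_i\bmod P_i$ for $i\le d'$. By the Chinese remainder theorem, every assignment is encoded by some point.

**Encode the clauses:** Let $q=|F|+\binom{d'K}k$. For each set $J$ of $k$ blocks, put $D_J=\prod_{(i,j)\in J}p_{ij}$ and
$$u_J=\sum_{(i,j)\in J}\frac{D_J}{p_{ij}}\,e_i+D_J\,g_J,\qquad g_J\in[q]^d .$$
Choose $g_J$ so that $u_J$ is parallel to no vector of $F$ and to no earlier $u_{J'}$. This is possible because each of the fewer than $q$ forbidden lines excludes at most $q$ choices. Every vector in the system has a positive last coordinate and norm at most $U=\Theta(B^k)$.

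For $(i,j)\in J$,
$$\langle u_J,y\rangle\equiv (D_J/p_{ij})\,y_i\pmod{p_{ij}},$$
and the coefficient is invertible modulo $p_{ij}$. Hence the single integer $\langle u_J,y\rangle$ determines the assignment on all blocks of $J$.

Given $T$, let $S_J$ contain the integers in $[-T,T]$ whose decoded assignment satisfies every clause with all its variables in $J$. For vectors of $F$, allow all integers in $[-T,T]$. The construction takes $T\cdot\operatorname{poly}(V)$ time for the values of $T$ used below. Every clause lies within some $J$, which proves the following.

**Lemma 4.1.** *A point $y\in\mathbb Z^d$ is a solution if and only if it encodes a satisfying assignment and $|\langle u_l,y\rangle|\le T$ for all $l$.*

We always take $T\ge\max_JD_J$. If some $S_J$ is empty, the formula is unsatisfiable and the reduction stops.

### 4.2 Theoretical Analysis

**Theorem 4.2.** *Assume SETH. Fix $d\ge2$, $\delta\in(0,1)$ and a rational $\zeta\in[0,1)$. There is a constant $m$ such that no algorithm solves free-RWB for $m$ measures in $O(n^{d-\delta})$ time. This holds even for additive error $n^{-4}$ and inputs with $O(\log n)$-bit entries.*

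*Proof.* Take $k$ from SETH with $\eta=\delta/(4d)$. Use Section 4.1 with $d'=d$ and $K\ge 10dk/\delta$. Choose $T=\Theta(B^{K+k})$ large enough to bound all projections of $\prod_i[0,P_i]$. By Lemma 4.1, the system has a solution exactly when the formula is satisfiable.

Apply Theorem 3.4 with $\kappa=1$ and arbitrary point masses $\sigma_l$, and then apply Lemma 3.1. The instance has a constant number of measures and $n=\Theta(T)$. Since $U^{10}=o(T)$, its error threshold $\epsilon_0=\Omega(T^{-3}U^{-10})$ exceeds $n^{-4}$ for large $V$.

Run the supposed algorithm. If it returns a value, the formula is satisfiable exactly when that value is at most $\Lambda+\epsilon_0$. If it returns a measure, clip, scale and round its locations, and test the assignments they encode. By properties 2 and 3, this finds a satisfying assignment whenever one exists.

Up to factors polynomial in $V$, the total time is
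$$B^{(K+k)(d-\delta)}=O\big(2^{V(1+k/K)(1-\delta/d)}\big)=O\big(2^{(1-2\eta)V}\big).$$
This contradicts the choice of $k$. ∎

In this proof, the hidden solution carries only a $\Theta(1/T)$ fraction of the mass. To reach the coefficient $1/2$ of $d$ in the exponent of $1/\epsilon$, we need $\kappa$ close to $1/T$. We use the last coordinate to achieve this.

Let $d'=d-1$, $r=K+k+1$ and $H=B^r$. For $c\in\mathbb Z^{d-1}$, define a random point $y^c$ with independent coordinates:

- For $i<d$, let $y^c_i$ be a sum of $r$ independent uniform elements of $\{0,\ldots,P_i-1\}$, conditioned on the sum being $c_i$ modulo $P_i$.
- Let $y^c_d=\lfloor H\theta\rfloor$, where $\theta$ is a sum of $r$ independent uniform variables on $[0,1]$.

The point $y^c$ always encodes the same assignment as $(c,0)$. Its projections, however, have distribution functions that barely depend on $c$.

**Lemma 4.3.** *For all $c$, $l$ and $s\in\mathbb Z$,*
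$$\big|\Pr[\langle u_l,y^c\rangle\le s]-\Pr[\langle u_l,y^0\rangle\le s]\big|=O(1/H).$$
*The probabilities for $y^0$ have a common denominator of $O(\log B)$ bits, and each can be computed with $O(1)$ arithmetic operations.*

**Theorem 4.4.** *Assume SETH. Fix $d\ge3$, $\delta\in(0,1/2)$ and a rational $\zeta\in[0,1)$. There is a constant $m$ such that no algorithm achieves additive error $\epsilon$ for free-RWB on $m$ measures in $O(\epsilon^{-(d-1)/2+\delta})$ time. This holds even if $n=O(\epsilon^{-1/2})$ and all entries have $O(\log(1/\epsilon))$ bits.*

*Proof.* Choose $\eta$ and $k$ as before. Take $T=\Theta(UH)=\Theta(B^{K+2k+1})$ large enough to bound all projections of every $y^c$. Define $\sigma_l$ on $S_l$ by
$$\sigma_l((-\infty,s])=\Pr[\langle u_l,y^0\rangle\le s]\qquad\text{for }s\in S_l\setminus\{\max S_l\},$$
with the remaining mass at $\max S_l$. This definition requires no knowledge of a satisfying assignment.

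If $(c,0)$ encodes a satisfying assignment, then $y^c$ is a random solution by Lemma 4.1. By Lemma 4.3, it is $\kappa$-balanced for a suitable $\kappa=\Theta(1/H)$. If the formula is unsatisfiable, there is no solution.

Now $1+\kappa T=O(U)$. Theorem 3.4 and Lemma 3.1 therefore let us decide satisfiability from an answer with additive error
$$\epsilon=\Theta(T^{-2}U^{-11})=\Theta\big(B^{-(2K+15k+2)}\big).$$
The instance has $n=O(T)=O(\epsilon^{-1/2})$. Up to factors polynomial in $V$, the total time is
$$\epsilon^{-(d-1)/2+\delta}=O\Big(2^{V\left(1+\frac{15k+2}{2K}\right)\left(1-\frac{2\delta}{d-1}\right)}\Big).$$
For a large enough constant $K$, this is $O(2^{(1-2\eta)V})$, a contradiction. ∎

**Remark 4.5.** (i) Inputs in the cube have $\mathrm{OPT}\le d$. Thus Theorem 4.4 also applies to $(1+\epsilon)$-approximate solutions.

(ii) Under SETH, an $O((mn)^{\alpha}\epsilon^{-\lambda})$-time algorithm must have $\lambda\ge(d-1-\alpha)/2$. Remark 2.3 attains $\lambda=d/2$, up to logarithmic factors, with $\alpha$ independent of $d$.

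(iii) ETH alone excludes time $f(d)(mn/\epsilon)^{o(d)}$ for every function $f$. Take $k=3$ and $K=30$ in the construction for Theorem 4.2. Then $mn/\epsilon=O_d(2^{6V/d})$, and letting $d$ be a large constant contradicts ETH.

## 5 Fixed-support Robust Wasserstein Barycenter and Linear Programming

Fixed-RWB is an LP [18]. This section proves a converse. Consider
$$\mathcal P=\{x\in[0,2^L]^p: Ax=b\},$$
where $A$ and $b$ have integer entries of absolute value at most $2^L$. Let $N$ be the total number of rows, columns and nonzero entries of $A$, and assume $L\ge\log_2N$. General LPs reduce to this form by slack variables and binary search on the objective, given a bound on the solution.

We start from a standard normal form (compare [7, 9, 12]).

**Lemma 5.1.** *In $N\operatorname{poly}(L)$ time one can construct an integer $\Gamma=2^{O(L)}$ and a system of size $O(NL)$,*
$$\sum_{j\in E_i}\xi_j=b'_i\quad\text{for all }i,\qquad 0\le\xi_j\le\Gamma\quad\text{for all }j,\tag{3}$$
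*whose solution set projects onto $\mathcal P$. Here $1\le|E_i|\le3$, each $b'_i$ is an integer in $[0,\Gamma]$, and each variable occurs in between $1$ and $O(1)$ equations. A nonnegative vector satisfying the equations within error $\eta$ yields $x\in[0,2^L]^p$ with $\|Ax-b\|_\infty\le2^{O(L)}\eta$.*

**Theorem 5.2.** *Fix a rational $\zeta\in[0,1)$. In $N\operatorname{poly}(L)$ time one can construct a family $\mathcal Q$ of three planar measures with $O(NL)$ locations, a set $Y$ of $O(NL)$ points, and a number $\Lambda$, all with $O(L)$-bit entries, such that:*

1. *$\mathcal{WB}_\zeta(\mathcal Q,\nu)\ge\Lambda$ for every $\nu$.*
2. *If $\mathcal P\ne\emptyset$, then equality holds for some $\nu$ supported on $Y$.*
3. *Any finitely supported $\nu$ of cost at most $\Lambda+\epsilon$, where $\epsilon\ge0$, yields in near-linear time a point $x\in[0,2^L]^p$ with $\|Ax-b\|_\infty\le2^{O(L)}\epsilon$.*

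*Proof.* By Lemma 3.1, assume $\zeta=0$. We omit the final scaling into the square, which changes errors by a factor $2^{O(L)}$.

**Choose three lines:** For $X_1=s_1(-3,0)$, $X_2=s_2(1,2)$ and $X_3=s_3(1,-2)$, direct expansion gives
$$\operatorname{var}(X)=\tfrac53s_1^2+\tfrac79s_2^2+\tfrac79s_3^2+\tfrac13(s_1+s_2+s_3)^2.\tag{4}$$
We will specify integer-valued laws for $s_1,s_2,s_3$. Let $\Lambda$ be the expectation of the first three terms. Property 1 follows from (1), and a coupling attains $\Lambda$ exactly when $s_1+s_2+s_3=0$ almost surely.

**Represent variables by cycles:** Work first in the free abelian group with a basis element $\tau_j$ for each variable of (3), and basis elements $g_i,g_i'$ for each equation. Put $g_i''=-g_i-g_i'$, and call $g_i,g_i',g_i''$ the *steps* of equation $i$. If $\xi_j$ occurs in equations $i_1,\ldots,i_t$, form the closed walk that starts at $\tau_j$ and takes the steps
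$$g_{i_1},\ldots,g_{i_t},\ g'_{i_1},\ldots,g'_{i_t},\ g''_{i_1},\ldots,g''_{i_t}.$$
Let $\mathcal V$ be the set of vertices of all these walks.

We claim that the walks are disjoint simple cycles, and that for $a,a'\in\mathcal V$, the difference $a'-a$ is a step only when $a'$ follows $a$ on a cycle. Vertices of different walks have different $\tau$-components, so it suffices to consider one walk.

A cyclic interval containing all three steps of one equation has length at least $2t+1$. It therefore contains at least two steps of each of $i_1,\ldots,i_t$. An interval with sum zero contains all or none of the steps of each equation, so it is empty or the whole walk. An interval whose sum is a step contains exactly one step of that equation, and all or none of the steps of each other equation. It therefore has length one. This proves the claim.

**Pass to integers:** We must preserve which of the expressions $a+g-a'$ and $g-\tilde g$ vanish, where $a,a'\in\mathcal V$ and $g,\tilde g$ are steps or zero. Each involves at most $\ell=O(1)$ basis elements, with bounded coefficients.

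Map the $\iota$-th basis element to $\sum_{e=0}^{\ell-1}\iota^eD^e$, where $D=(NL)^{O(1)}$ is sufficiently large. For a nonzero expression with coefficients $c_\iota$, some moment $\sum_\iota c_\iota\iota^e$ with $e<\ell$ is nonzero, by the Vandermonde determinant. All these moments are smaller than $D/2$ in absolute value, so the image is nonzero. We may thus regard all vertices and steps as $O(L)$-bit integers.

**Assign the masses:** Before normalization by $M=\Gamma|\mathcal V|$, define the three laws as follows.

- The variable $s_1$ has mass $\Gamma$ at each $a\in\mathcal V$.
- The variable $s_2$ has mass $\Gamma$ at each $-a$ with $a\in\mathcal V$.
- The variable $s_3$ has mass $b_i'$ at each step of equation $i$, and its remaining mass at $0$.

The remaining mass is nonnegative because $3\sum_ib_i'\le3\Gamma\sum_i|E_i|=M$.

By the claim, the zero-sum triples are the *loops* $(a,-a,0)$ and the *arcs* $(a,-a',a'-a)$ of the cycles. Let $Y$ be the set of their means $\bar X=\frac13(4(s_2+s_3),\,2(s_2-s_3))$. These are distinct points of $\frac13\mathbb Z^2$.

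Given a solution of (3), put mass $\xi_j$ on each arc of cycle $j$ and mass $\Gamma-\xi_j$ on each of its loops. This has the prescribed marginals, which proves property 2.

**Recover a solution:** Suppose $WB(\mathcal Q,\nu)\le\Lambda+\epsilon$, and take an optimal joint law in (1). By (4), outside an event of probability at most $36\epsilon$, the triple has sum zero and $\|Z-\bar X\|<1/6$.

For each zero-sum triple, let $f$ be $M$ times the $\nu$-mass of the open ball of radius $1/6$ around its mean. These balls are disjoint, so $f$ satisfies every marginal equation within $36M\epsilon$.

The first two marginals show that the arcs entering and leaving a vertex have the same $f$-value, up to $O(M\epsilon)$. Let $\xi_j$ be the value on any arc of cycle $j$. Since cycles have bounded length, the third marginal gives the equations of (3) within $O(M\epsilon)$. As $M=2^{O(L)}$, Lemma 5.1 yields property 3. ∎

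**Remark 5.3.** Suppose that a barycenter of three planar measures, with fixed or free support, can be found within additive error $\epsilon$ in $n^{\alpha}\operatorname{poly}(L,\log\frac1\epsilon)$ time, where $\alpha\ge1$. Then every feasible system $\mathcal P$ can be solved within error $\epsilon$ in $N^{\alpha}\operatorname{poly}(L,\log\frac1\epsilon)$ time. A near-linear high-accuracy solver for this case would therefore be one for all sparse LPs.

## 6 Conclusion and future work

Under SETH, computing a barycenter in $\mathbb R^d$ has exponent $d+O(1)$ in the support size and $d/2\pm O(1)$ in the inverse accuracy. Three planar measures already capture linear programming, and discarding a fixed mass of outliers removes none of these lower bounds. The additive constants in the exponents remain undetermined. It would also be useful to know the smallest number of measures for which the lower bounds hold, and the sharp exponents for other powers of the distance.

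# Appendix

## A Proofs for Section 3

*Proof of Lemma 3.1.* Discarding the added locations gives the second inequality.

For the first, glue optimal robust couplings to obtain $(X_1,\ldots,X_m,Z)$ with $Z\sim\nu$. Let $\mathcal E$ be the event that some $X_l$ is an added location. On $\mathcal E$, two of the $X_l$ are at least $3dm$ apart, so
$$\frac1m\sum_l\|X_l-Z\|^2\ge\frac{(3dm)^2}{2m}\ge4d.$$
The law of $X_l$ restricted to the complement of $\mathcal E$ is dominated by $\mu^l$. Redraw each $X_l$ on $\mathcal E$ from the unused part of $\mu^l$, and clip $Z$ to the cube. The marginals are now $\mu^l$ and $\nu'$. On $\mathcal E$ the new cost is at most $4d$, and elsewhere clipping cannot increase the cost. ∎

*Proof of Lemma 3.3.* Let $g$ have $d-1$ independent coordinates distributed as $\operatorname{Bin}(4,\frac12)-2$. Each has mean $0$ and variance $1$. Hence the positive probabilities $\pi_u=\Pr[(g,1)=u]$ satisfy $\sum_{u\in F}\pi_uuu^\top=I$.

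No nonzero polynomial of degree at most two vanishes on $\{-2,\ldots,2\}^{d-1}$. Thus the matrices $uu^\top$, $u\in F$, span the symmetric matrices. Fix rational linear functionals $\lambda_u$ such that $E=\sum_{u\in F}\lambda_u(E)uu^\top$ for every symmetric $E$.

Give each $u_l\notin F$ the weight $c/U^2$, and let $E=\sum_{u_l\notin F}w_lu_lu_l^\top$. Its entries have absolute value at most $cq$. Give $u\in F$ the weight $\pi_u-\lambda_u(E)$, which is at least $\pi_u/2$ for a small rational constant $c>0$. Then $\sum_lw_lu_lu_l^\top=I$.

This identity gives $x(\mathbf s)=y$ whenever $s_l=\langle u_l,y\rangle$ for all $l$. It also gives
$$\rho(\mathbf s)=\sum_lw_l\big(s_l-\langle u_l,x(\mathbf s)\rangle\big)^2,$$
so $\rho$ vanishes on tuples that come from solutions.

For any tuple, let $\eta=\max_l|s_l-\langle u_l,x(\mathbf s)\rangle|$. The vectors $e_d$ and $e_i+e_d$ for $i<d$ belong to $F$ and form a basis of $\mathbb Z^d$. Let $y\in\mathbb Z^d$ have the projections prescribed by $\mathbf s$ along this basis. Then $\|y-x(\mathbf s)\|_\infty\le2\eta$, and so
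$$|s_l-\langle u_l,y\rangle|\le3dU\eta\qquad\text{for all }l.$$
If $\eta<1/(3dU)$, these integers all vanish, and $\mathbf s$ comes from the solution $y$. Otherwise $\rho(\mathbf s)\ge\gamma:=\min_lw_l/(3dU)^2$. ∎

## B Proofs for Section 4

*Proof of Lemma 4.3.* Expand a power of $y_i^c$ of order less than $r$ in terms of its $r$ summands. Each monomial omits a summand. That summand is uniform modulo $P_i$, so the monomial is independent of the conditioning event. Hence the moments of $y^c_i$ of order less than $r$ do not depend on $c$.

Write $u=u_l$ and $\Phi=\sum_{i<d}u_iy_i^c$, where $u_i$ now denotes a coordinate of $u$. By independence, the moments of $\Phi$ of order less than $r$ do not depend on $c$ either. Moreover, $|\Phi|=O(B^{K+k})=O(H/B)$.

The distribution function of $\theta$ is
$$G(t)=\frac1{r!}\sum_{j=0}^r(-1)^j\binom rj(t-j)_+^r.$$
It is $1$-Lipschitz, and its derivative of order $r-1$ is $2^r$-Lipschitz. Since $u_d\ge1$,
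$$\Pr[\langle u,y^c\rangle\le s]=\mathbb E\,G\Big(\frac{\lfloor (s-\Phi)/u_d\rfloor+1}H\Big)=\mathbb E\,G\Big(\frac{s-\Phi}{u_dH}\Big)+O(1/H).\tag{5}$$
Expand $G$ around $s/(u_dH)$ to degree $r-1$. The expectation of the Taylor polynomial does not depend on $c$. The remainder is $O((|\Phi|/H)^r)=O(B^{-r})=O(1/H)$. This proves the estimate.

For $c=0$ and $i<d$, the coordinate $y_i^0$ takes at most $r$ values. By inclusion–exclusion, each has probability equal to a signed sum of $O(1)$ products of binomial coefficients, each with lower index at most $r$, divided by $P_i^{r-1}$. The first equality in (5) thus requires $O(1)$ operations. A common denominator is $r!\,H^r\prod_iP_i^{r-1}$. ∎

## C Proofs for Section 5

*Proof of Lemma 5.1.* Split $A$ and $b$ into positive and negative parts, so that $Ax=b$ becomes $A^+x+b^-=A^-x+b^+$. Evaluate both sides by doubling and adding. This takes $O(NL)$ gates, each of which is a constant, a copy or an addition. Insert copies so that each value is used at most twice and the two operands of an addition are distinct variables. For $x\in[0,2^L]^p$, all values lie in $[0,\Gamma]$ for some integer $\Gamma=2^{O(L)}$ with $\Gamma\ge2^L$.

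Give each value $\xi$ a complement $\bar\xi$, with the equation $\xi+\bar\xi=\Gamma$. The remaining equations are as follows.

- A constant is an equation in one variable.
- A copy or final comparison $\xi=\xi'$ becomes $\xi+\bar\xi'=\Gamma$.
- An addition $\xi+\xi'=\xi''$ becomes $\xi+\xi'+\bar\xi''=\Gamma$.
- The bound $x_j\le2^L$ becomes $x_j+x_j'=2^L$, with a new variable $x_j'$.

This is a system of the form (3) whose solutions project onto $\mathcal P$.

If every equation holds within $\eta$, each gate has error at most $2\eta$. Doubling chains amplify errors by $2^{O(L)}$, and there are $O(NL)=2^{O(L)}$ gates. Hence $\|Ax-b\|_\infty\le2^{O(L)}\eta$. Clipping $x$ to $[0,2^L]^p$ moves each coordinate by at most $\eta$ and preserves a bound of this form. ∎
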